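\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*), leftmargin=*}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{{\rm d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\supp}{supp}
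\newcommand{\Div}[2]{{\rm D}_{\phi}(#1\,\|\,#2)}

\title{Minimal supports of extreme couplings\\ and the tails of their marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study when extreme probability measures have minimal support. First, we consider integral constraints on a countably generated space, all but countably many of them bounded. We show that a feasible measure dominates no other feasible measure if and only if it is the only feasible measure on some measurable set. We then consider a probability measure $\mu$ on a standard Borel space and its mass $t_\mu(k)$ outside its $k$ heaviest points. Our main result is that $\liminf_k t_\mu(k)^{1/k}=0$ is necessary and sufficient for all extreme couplings of all finite numbers of copies of $\mu$ to be minimal in this sense. The same condition characterizes when, for all these couplings, loop-free supports force extremality, cyclical monotonicity forces optimality, and the expectation of a sum is determined by the marginals. For $n\geq3$ possibly different marginals, we identify the critical exponential tail rate that guarantees these properties as a combinatorial constant of size $n^{-(1/2+o(1))n}$. In particular, Feldman's conjecture holds for any finite number of Poisson marginals and fails for three geometric marginals with a common ratio above $1/2$. We also obtain a pathwise characterization of extremal continuous local martingales.
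\end{abstract}

\section{Introduction}

On a finite product space, a coupling is extreme exactly when its support carries no other coupling. Equivalently, its support carries no \emph{loop}, that is, no nonzero finitely supported signed measure with vanishing marginals. The same is true for two marginals on countable spaces, see \citet{letac} and \citet{denny}. For general marginals, extremality has a functional-analytic description due to \citet{douglas} and \citet{lindenstrauss}, and much work has gone into relating it to the support, see \citet{benes}, \citet{hestir}, and \citet{ahmad}. Feldman conjectured that an extreme doubly stochastic measure dominates no other doubly stochastic measure. This was disproved by \citet{losert}.

Recently, \citet{bns} revisited the principle that extreme measures have minimal support. They call an element $p$ of an affinely constrained set $\cM$ of probability measures \emph{$\ll$-minimal} if no other element of $\cM$ is absolutely continuous with respect to $p$, and they characterize this property by infinite slopes of $\phi$-divergences. Their work involves the two implications
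\begin{equation}\label{eq:chain}
p\text{ lives on a uniqueness set}\ \Longrightarrow\ p\text{ is $\ll$-minimal}\ \Longrightarrow\ p\text{ is extreme},
\end{equation}
where a uniqueness set is a measurable set that carries at most one element of $\cM$. They reverse the second implication for finite spaces and for finitely many integral constraints. For general couplings, they use uniqueness sets as a sufficient condition. This raises two questions. Is $\ll$-minimality always witnessed by an actual set? And for which marginals do all extreme couplings have minimal support?

Theorem~\ref{thm:uniqueness} answers the first question. The first implication in \eqref{eq:chain} is an equivalence whenever the $\sigma$-algebra is countably generated and $\cM$ is defined by integral constraints, all but countably many of which are bounded. Thus, if $p$ has no absolutely continuous competitor, the removal of a single $p$-null set excludes all its competitors.

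Our main result, Theorem~\ref{thm:main}, answers the second question for couplings of a measure $\mu$ with itself. Let $t_\mu(k)$ be the mass of $\mu$ outside its $k$ heaviest points. On a standard Borel space, the three notions in \eqref{eq:chain} agree simultaneously for all finite numbers of marginals if and only if
\begin{equation}\label{eq:rho:intro}
\rho(\mu):=\liminf_{k\to\infty}t_\mu(k)^{1/k}=0.
\end{equation}
The boundary of the minimal support principle therefore runs through the discrete distributions, with the Poisson laws on one side and the geometric laws on the other.

Condition \eqref{eq:rho:intro} also governs two other known differences between two and three marginals. \citet{simons} discovered that the expectation of a sum of three random variables, unlike that of two, can depend on their coupling, see also \citet{puccetti}. In optimal transport, cyclical monotonicity implies optimality for two marginals and finite non-negative Borel costs \citep{bgms}, and for more marginals if the cost is continuous and suitably bounded \citep{griessler}. \citet{petrache} gave a three-marginal counterexample on a countable space. It rests on a signed measure with vanishing marginals whose support carries no loop, and it is the closest precedent for our constructions. These counterexamples use particular marginals. We show that both phenomena occur, with sufficiently many copies of $\mu$, exactly when \eqref{eq:rho:intro} fails.

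For a fixed number $n\geq3$ of marginals, our results involve two combinatorial constants
\[
n^{(1/2-o(1))n}\leq R_n\leq\kappa_n\leq n^{n/2},\qquad 2\leq R_3\leq\kappa_3\leq4.
\]
All the above properties hold if the marginals, equal or not, have tails of order $o(\kappa_n^{-k})$, and the rate $1/\kappa_n$ is optimal (Theorems~\ref{thm:positive} and~\ref{thm:optimal}). All of them fail for $n$ copies of \emph{every} $\mu$ with $\rho(\mu)>1/R_n$ (Theorem~\ref{thm:negative}). We do not compute $\kappa_n$ exactly, and for fixed $n$ we do not decide the case $1/\kappa_n\leq\rho(\mu)\leq1/R_n$. For unequal marginals, our tail condition is sufficient but not necessary.

Theorem~\ref{thm:uniqueness} uses the Krein--\v{S}mulian theorem in a way that is familiar from arbitrage theory, cf.\ \citet{delbaen}. The positive results on couplings rely on the conformal decompositions of \citet{rockafellar} and on circuit imbalances, cf.\ \citet{ekbatani}. The main work lies in the negative result, where the marginals are prescribed and their atoms may be very irregular. There we connect minimal balanced collections, in the sense of \citet{shapley}, into an infinite network that fits below $\mu$ and almost exhausts infinitely many of its atoms. The sharp exponent comes from the matrices of \citet{alonvu}.

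Section~\ref{sec:main} contains these results and their proofs. Section~\ref{sec:applications} treats two marginals, Poisson and geometric marginals, dominated couplings, and martingale measures.

\section{Setup and main results}\label{sec:main}

Let $\cP$ be the set of probability measures on a measurable space $(\Omega,\cF)$. We fix measurable functions $f_i\colon\Omega\to\R$ and numbers $a_i\in\R$, for $i\in\cI$, and assume that \emph{all but countably many of the $f_i$ are bounded}. Put
\[
\cM:=\bigg\{p\in\cP\,\bigg|\,f_i\in L^1(p)\text{ and }\int f_i\,\d p=a_i\text{ for all }i\in\cI\bigg\}.
\]
For $S\in\cF$ and $q\in\cP$, we write
\[
\cM(S):=\{p\in\cM\mid p(S)=1\}\quad\text{and}\quad\cM_q:=\{p\in\cM\mid p\ll q\}.
\]
For $p\ll q$ and a convex function $\phi\colon[0,\infty)\to\R$ with $\phi(1)=0$, the $\phi$-divergence is $\Div{p}{q}:=\int\phi(\d p/\d q)\,\d q$.

\begin{definition}
A set $S\in\cF$ is a \emph{uniqueness set} if $\cM(S)$ has at most one element. A measure $p\in\cM$ is \emph{$\ll$-minimal} if $\cM_p=\{p\}$. It has the \emph{blow-up property} if
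\[
\lim_{\lambda\uparrow1}\frac{\Div{\lambda p+(1-\lambda)p'}{q}-\Div{p}{q}}{1-\lambda}=-\infty
\]
for all $p'\in\cM\setminus\{p\}$, all $q\in\cM$ dominating $p$ and $p'$, and all $\phi$ as above with $\phi'_+(0)=-\infty$ for which $\Div{p}{q}$ and $\Div{p'}{q}$ are finite.
\end{definition}

We use two results of \citet[Proposition~2.3 and Theorem~2.5]{bns}. A measure $p\in\cM$ is extreme if and only if no other element of $\cM$ has a bounded density with respect to $p$. It is $\ll$-minimal if and only if it has the blow-up property.

Our first step replaces an absolute continuity constraint by a constraint on the support. We set $\sup\emptyset:=-\infty$.

\begin{proposition}\label{prop:carrier}
For every $q\in\cP$ and every bounded measurable $h\colon\Omega\to\R$, there is a set $S\in\cF$ with $q(S)=1$ and
\[
\sup_{p\in\cM(S)}\int h\,\d p=\sup_{p\in\cM_q}\int h\,\d p.
\]
\end{proposition}

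\begin{proof}
List the unbounded functions among the $f_i$ as $g_1,g_2,\dots$, adding zeros if there are only finitely many. The functions $w_k:=k(1+|g_1|+\dots+|g_k|)$ are integrable under every element of $\cM$. Let $E$ be the Fr\'echet space of all $q$-equivalence classes $u$ with $\int w_k|u|\,\d q<\infty$ for all $k$. The unit balls of these norms form a neighborhood base at zero.

Choose $b_k>0$ with $q(w_k>b_k)\leq2^{-k}$. By the Borel--Cantelli lemma, $w:=\sum_k2^{-k}w_k/b_k$ is $q$-a.s.\ finite, and $\one_A/w\in E$ for all $A\in\cF$. Together with the Hahn--Banach theorem and the duality of $L^1$ and $L^\infty$, this identifies the dual $E'$, under the pairing $\int uv\,\d q$, with the union of the sets
\[
B_k:=\{v\mid |v|\leq w_k\ q\text{-a.s.}\},
\]
and $B_k$ is the polar of the $k$-th unit ball.

Let $C$ consist of all $v\in E'$ for which there is a set $S\in\cF$ with $q(S)=1$ such that $|v|\leq w_k$ on $S$ for some $k$ and $\int_Sv\,\d p\leq0$ for all $p\in\cM(S)$. Since $S$ may be replaced by any measurable subset of full $q$-measure, this does not depend on the representative of $v$, and $C$ is a convex cone.

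The set $C\cap B_k$ is closed under $q$-a.s.\ convergence of sequences. Indeed, intersect the sets $S$ belonging to the terms of the sequence with the set on which the sequence converges and is bounded by $w_k$. Then apply dominated convergence under each $p\in\cM$ concentrated on this intersection. Hence $\{v/w_k\mid v\in C\cap B_k\}$ is closed, bounded, and convex in $L^2(q)$, and therefore weakly compact. On the unit ball of $L^\infty(q)$, the weak topology of $L^2(q)$ agrees with $\sigma(L^\infty,L^1)$. It follows that $C\cap B_k$ is $\sigma(E',E)$-compact. By the Krein--\v{S}mulian theorem \citep[Theorem~IV.6.4]{schaefer}, a convex subset of the dual of a Fr\'echet space is weak$^*$ closed if its intersection with the polar of each neighborhood of zero is. Thus $C$ is weak$^*$ closed.

The cone $C$ contains $-\one_A$ for all $A\in\cF$ and $\pm(f_i-a_i)$ for all $i\in\cI$. Every nonzero element of its polar cone in $E$ is therefore a positive multiple of the density of an element of $\cM_q$. By the bipolar theorem, $C$ contains every $v\in E'$ with $\int v\,\d p\leq0$ for all $p\in\cM_q$.

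If $\cM_q=\emptyset$, then $1\in C$, so that $\cM(S)=\emptyset$ for some $S$ with $q(S)=1$. Otherwise, $h-\sup_{p\in\cM_q}\int h\,\d p\in C$, which gives the inequality ``$\leq$'' for a suitable $S$. The reverse inequality holds because $\cM_q\subseteq\cM(S)$.
\end{proof}

\begin{theorem}\label{thm:uniqueness}
Let $\cF$ be countably generated and $p\in\cM$. Then the following are equivalent.
\begin{enumerate}
\item $p$ is concentrated on a uniqueness set.
\item $p$ is $\ll$-minimal.
\item $p$ has the blow-up property.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (i)$\,\Rightarrow\,$(ii) is immediate, and (ii)$\,\Leftrightarrow\,$(iii) was quoted above.

\noindent(ii)$\,\Rightarrow\,$(i): Apply Proposition~\ref{prop:carrier} to $q=p$ and $h=\one_A$, for each $A$ in a countable algebra generating $\cF$. Let $S$ be the intersection of the resulting sets. Then $p(S)=1$, and every $p'\in\cM(S)$ satisfies $p'\leq p$ on the algebra. Passing to complements gives equality, so that $p'=p$.
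\end{proof}

We now turn to couplings. Let $n\geq2$, and let $p_1,\dots,p_n$ be probability measures on standard Borel spaces $\Omega_1,\dots,\Omega_n$. We denote by $\Pi(p_1,\dots,p_n)$ the set of probability measures on $\Omega:=\Omega_1\times\dots\times\Omega_n$ with these marginals, and write $\Pi_n(\mu)$ if all marginals equal $\mu$. Theorem~\ref{thm:uniqueness} applies to these sets. We abbreviate $[k]:=\{1,\dots,k\}$ and $\sigma(\omega):=\sigma(\{\omega\})$. The support of a discrete signed measure is the set of points with nonzero mass.

A \emph{perturbation} is a finite signed measure on $\Omega$ all of whose $n$ marginals vanish. A coupling is extreme if and only if no nonzero perturbation has a bounded density with respect to it. A \emph{loop} is a nonzero perturbation with finite support, and a set is \emph{loop-free} if it contains the support of no loop. Given $c\colon\Omega\to[0,\infty]$, a set $S$ is \emph{$c$-cyclically monotone} if $\int c\,\d\tau^-\leq\int c\,\d\tau^+$ for every loop $\tau$ with $\supp\tau^-\subseteq S$, cf.\ \citet{griessler}. A function $\Psi$ on $\Omega$ is \emph{additive} if $\Psi(\omega)=\sum_{i=1}^n\psi_i(\omega_i)$ with measurable $\psi_i\colon\Omega_i\to\R$. The individual $\psi_i$ need not be integrable.

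\begin{definition}
We consider the following properties of $\Pi(p_1,\dots,p_n)$.
\begin{enumerate}[label=(\Alph*)]
\item Every extreme coupling is $\ll$-minimal.
\item Every coupling concentrated on a measurable loop-free set is extreme.
\item For every measurable $c\colon\Omega\to[0,\infty)$, every coupling with finite cost $\int c\,\d p$ that is concentrated on a measurable $c$-cyclically monotone set has minimal cost.
\item Every additive function has the same integral under all couplings for which it is integrable.
\end{enumerate}
\end{definition}

Property (A) is Feldman's conjecture for the given marginals. For a probability measure $\mu$ on a standard Borel space, put
\[
t_\mu(k):=\inf\{1-\mu(F)\mid |F|\leq k\}\quad\text{and}\quad\rho(\mu):=\liminf_{k\to\infty}t_\mu(k)^{1/k}.
\]
If $\mu$ is not discrete, then $\rho(\mu)=1$.

A loop is \emph{minimal} if no loop has strictly smaller support. A minimal loop is determined by its support up to a scalar. For $k\geq2$, let $\kappa(n,k)$ be the largest ratio $|\tau(\omega)/\tau(\omega')|$, where $\tau$ is a minimal loop on $[k]^n$ and $\omega,\omega'\in\supp\tau$. This is the circuit imbalance of the marginal constraints. Define
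\[
\kappa_n:=\sup_{k\geq2}\kappa(n,k)^{1/k}.
\]

\begin{lemma}\label{lem:kappa}
One has $\kappa_2=1$, $\kappa_3\leq4$, and $\kappa_n\leq n^{n/2}$ for all $n\geq2$.
\end{lemma}

\begin{proof}
For $n=2$, the minimal loops are multiples of alternating cycles. In general, the marginal constraints form a $0$--$1$ matrix with $n$ blocks of $k$ rows, and each column has a single $1$ in each block. By Cramer's rule, the masses of a minimal loop are, up to signs, proportional to nonzero minors of this matrix. These are integers, and Hadamard's inequality bounds their absolute values by $n^{nk/2}$.

Let $n=3$, and consider a nonsingular square submatrix. For each of its rows in the first block, choose a column with a $1$ in that row and subtract it from all other such columns. Expansion along these rows leaves a determinant of order at most $2k$ whose columns have Euclidean norm at most $2$. Its absolute value is at most $4^k$.
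\end{proof}

We say that a loop $\tau$ \emph{conforms} to a signed measure $\sigma$ if $\tau(\omega)\sigma(\omega)>0$ for all $\omega\in\supp\tau$. Every loop is a finite sum of minimal loops conforming to it, see \citet{rockafellar}. Light tails allow us to extend this decomposition to differences of couplings.

\begin{theorem}\label{thm:positive}
Assume that
\begin{equation}\label{eq:light}
\liminf_{k\to\infty}\ \kappa_n^k\sum_{i=1}^nt_{p_i}(k)=0.
\end{equation}
Then the difference of any two elements of $\Pi(p_1,\dots,p_n)$ is an at most countable sum of loops conforming to it. Moreover, \textup{(A)--(D)} hold, and \textup{(C)} extends to costs with values in $[0,\infty]$.
\end{theorem}

\begin{proof}
By \eqref{eq:light}, all marginals are discrete. We label the atoms of each of them by $1,2,\dots$ in order of decreasing mass and work on $\N^n$. Up to positive factors, there are countably many minimal loops $\tau_1,\tau_2,\dots$ on $\N^n$.

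Given couplings $p$ and $p'$, put $\sigma_0:=p'-p$ and $\sigma_l:=\sigma_{l-1}-s_l\tau_l$, where $s_l\geq0$ is the largest number such that $s_l\tau_l(\omega)$ lies between $0$ and $\sigma_{l-1}(\omega)$ for all $\omega$. The $\sigma_l$ converge in total variation to a perturbation $\sigma$ with $|\sigma|\leq p+p'$. No $\tau_l$ conforms to $\sigma$, since otherwise $s_l$ could have been increased. We claim that $\sigma=0$.

Let $\bar\sigma$ be the image of $\sigma$ under $\omega\mapsto(\min\{\omega_i,k+1\})_{i\in[n]}$. This is a perturbation on $[k+1]^n$ that agrees with $\sigma$ on $[k]^n$. Write it as a finite sum of minimal loops $\tau$ conforming to it. Each of them charges $D:=[k+1]^n\setminus[k]^n$, since otherwise it would conform to $\sigma$. Therefore, for $\omega\in[k]^n$,
\[
|\sigma(\omega)|=\sum_\tau|\tau(\omega)|\leq\kappa_n^{k+1}\sum_\tau|\tau|(D)=\kappa_n^{k+1}|\bar\sigma|(D)\leq2\kappa_n^{k+1}\sum_{i=1}^nt_{p_i}(k).
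\]
Now \eqref{eq:light} proves the claim, and we obtain
\begin{equation}\label{eq:decomposition}
p'-p=\sum_ls_l\tau_l\quad\text{and}\quad|p'-p|=\sum_ls_l|\tau_l|.
\end{equation}

By \eqref{eq:decomposition}, every measurable loop-free set is a uniqueness set, which gives (B). The support of an extreme coupling is loop-free, because a loop on it would have a bounded density. This gives (A). A function that is integrable under $p$ and $p'$ can be integrated term by term in \eqref{eq:decomposition}. Additive functions integrate to zero against loops, so (D) follows. Finally, $\supp\tau_l^-\subseteq\supp p$ whenever $s_l>0$. If $p$ is concentrated on a $c$-cyclically monotone set and both $p$ and $p'$ have finite cost, all terms of $\sum_ls_l\int c\,\d\tau_l$ are thus non-negative. This proves (C).
\end{proof}

The four properties will be refuted simultaneously by objects of the following kind.

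\begin{definition}
An \emph{obstruction} in $\Pi(p_1,\dots,p_n)$ consists of an extreme coupling $p$, a coupling $p'\ll p$, a measurable loop-free set $S$ with $p(S)=1$, and an additive function $\Psi$ with $\Psi(S)\subseteq\{0,1\}$ and $\int\Psi\,\d p'<\int\Psi\,\d p$.
\end{definition}

\begin{lemma}\label{lem:obstruction}\
\begin{enumerate}
\item If there is an obstruction, then each of \textup{(A)--(D)} fails.
\item Let $p$ be a discrete coupling with support $S$. Suppose that the perturbations concentrated on $S$ are exactly the multiples of some $\sigma$, that $p+\sigma\geq0$, and that $\d\sigma/\d p$ is unbounded on $S$. Then there is an obstruction.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Since $p'\neq p$, properties (A) and (D) fail, and $\frac12(p+p')$ violates (B). Put $c:=\max\{\Psi,0\}$. For every loop $\tau$ with $\supp\tau^-\subseteq S$,
\[
\int c\,\d\tau^-=\int\Psi\,\d\tau^-=\int\Psi\,\d\tau^+\leq\int c\,\d\tau^+.
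\]
Thus $S$ is $c$-cyclically monotone, although $p'$ is cheaper than $p$.

\noindent(ii): The coupling $p$ is extreme, and $p':=p+\sigma\ll p$. As $\sigma$ has infinite support, $S$ is loop-free. This means that the vectors $(\delta_{\omega_1},\dots,\delta_{\omega_n})$, for $\omega\in S$, are linearly independent in the space of $n$-tuples of finitely supported signed measures. A linear functional on this space can therefore take arbitrary prescribed values on them. Hence there is an additive $\Psi$ that agrees with $\one_{\supp\sigma^-}$ on $S$. Its components are measurable if we set them to zero outside the countable projections of $S$. Finally, $\int\Psi\,\d\sigma=-\sigma^-(\Omega)<0$.
\end{proof}

We first show that the constant in \eqref{eq:light} cannot be replaced by a smaller one.

\begin{theorem}\label{thm:optimal}
Let $n\geq3$ and $1/\kappa_n<r<1$. There are discrete marginals with $t_{p_i}(k)=O(r^k)$ for all $i\in[n]$ for which each of \textup{(A)--(D)} fails.
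\end{theorem}

\begin{proof}
Choose $m\geq2$, a minimal loop $\tau$ on $[m]^n$, and points $e,e'$ with $\tau(e)=1$ and $\tau(e')=\theta$, where $0<|\theta|<r^m$. Let $\Omega_i$ be obtained from $[m]\times\N_0$ by identifying $(e'_i,l)$ with $(e_i,l+1)$ for all $l$. Then $\Omega$ contains a copy of $[m]^n$ for each $l\in\N_0$. Denote by $\tau_l$ and $z_l$ the copies of $\tau$ and $e'$. The point $z_l$ is also the $(l+1)$-th copy of $e$. In each coordinate, the $l$-th copy shares only the coordinate of $z_l$ with later copies. Since $e\neq e'$, the point $z_l$ belongs to exactly two copies, and every other point belongs to at most one.

The perturbation $\sigma:=\sum_l(-\theta)^l\tau_l$ has the support
\[
S=\bigcup_{l}\supp\tau_l\setminus\{z_0,z_1,\dots\}.
\]
This set is infinite, because $\tau$ has total mass zero and hence at least three support points.

Let $\sigma'$ be a perturbation concentrated on $\bigcup_{l\geq L}\supp\tau_l$. The marginals of its restriction to $\supp\tau_L\setminus\{z_L\}$ are concentrated on the coordinates of $z_L$ and have equal total mass. After adding a multiple of $\delta_{z_L}$, this restriction is a perturbation, and so it equals $s_L\tau_L$ for some $s_L\in\R$ by minimality. Hence $\sigma'-s_L\tau_L$ is concentrated on $\bigcup_{l>L}\supp\tau_l$. By induction, every perturbation concentrated on $S$ is pointwise of the form $\sum_ls_l\tau_l$. Since it vanishes at each $z_l$, we have $s_{l+1}=-\theta s_l$, and it is a multiple of $\sigma$.

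Changing the sign of $\sigma$ if necessary, we may assume that $\supp\sigma^+=\{\omega^1,\omega^2,\dots\}$ is infinite. Put
\[
p:=\sigma^-+\sum_{j\geq1}\frac{\sigma(\omega^j)}{j}\,\delta_{\omega^j},
\]
and scale $\sigma$ so that $p$ is a probability measure. Lemma~\ref{lem:obstruction} applies to $p$ and its marginals $p_1,\dots,p_n$. As $p\leq|\sigma|$, we have $t_{p_i}(mL)=O(|\theta|^L)$, and hence $t_{p_i}(k)=O(r^k)$.
\end{proof}

In this proof, the marginals were an outcome of the construction. To prescribe them, we need more flexible building blocks. We identify a set $A\subseteq[n]$ with its indicator vector $\one_A\in\R^n$.

\begin{definition}
A \emph{pattern} consists of a family $\cA$ of subsets of $[n]$, weights $\beta_A>0$ for $A\in\cA$, and a \emph{level} $\ell$ such that
\begin{equation}\label{eq:pattern}
\one_{\{1\}}+\sum_{A\in\cA}\beta_A\one_A=\ell\,\one_{[n]}
\end{equation}
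and the list consisting of the vectors $\one_A$, $A\in\cA$, and the vector $\one_{[n]}$ is linearly independent. Its \emph{gain} is the sum of the $\beta_A$ with $1\notin A$. We denote by $R_n$ the largest gain of a pattern.
\end{definition}

There are finitely many patterns, since $\cA$ determines the weights and the level. No member of $\cA$ equals $\emptyset$, $\{1\}$, or $[n]$. Moreover, $\ell\geq1$ and $\beta_A\leq\ell$. For $n\geq3$, the \emph{elementary pattern} consists of $\{2\}$ and $\{3,\dots,n\}$, both with weight $1$. It has level $1$ and gain $2$.

\begin{lemma}\label{lem:gain}
One has $R_n\geq n-1$ and, as $n\to\infty$, $R_n\geq n^{(1/2-o(1))n}$.
\end{lemma}

\begin{proof}
The singletons $\{2\},\dots,\{n\}$ form a pattern with gain $n-1$. By \citet{alonvu}, the largest absolute value $\chi$ of an entry of the inverse of an invertible $0$--$1$ matrix $M$ of order $n-1$ is $n^{(1/2+o(1))n}$. Take an extremal $M$, and permute its rows so that this entry lies in the first column of $M^{-1}$. Viewing the columns of $M$ as sets $C_j\subseteq[n-1]$, we obtain a relation $\one_{\{1\}}+\sum_jy_j\one_{C_j}=0$ in $\R^n$ with $\max_j|y_j|=\chi$. Discard $C_j$ if $y_j=0$, and replace it by $[n]\setminus C_j$ if $y_j<0$. This gives a pattern with weights $|y_j|$.

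Let $T$ be the sum of these weights. By \eqref{eq:pattern}, the sets that miss a given $i\neq1$ have total weight $T-\ell$, and those that miss $1$ have total weight $T-\ell+1$. A set of weight $\chi$ misses some element of $[n]$, so the gain is at least $\chi$.
\end{proof}

\begin{definition}
A \emph{network} consists of a set $J\subseteq\N$ of \emph{nodes}, a pattern $(\cA_j,\beta_j,\ell_j)$ for each $j\in J$, and connections of the following kind. The pairs $(j,A)$ with $A\in\cA_j$ and $1\notin A$ are the \emph{outputs} of $j$. Each output of $j$ is connected to at most one node $a\neq j$, written $(j,A)\to a$, and each node receives finitely many outputs. A \emph{flow} is a vector $x\in\R^J$ with
\[
x_a=\sum_{(j,A)\to a}\beta_{j,A}\,x_j\quad\text{for all }a\in J.
\]
We call $\beta_{j,A}x_j$ the \emph{weight} of the output $(j,A)$ and $\ell_jx_j$ the \emph{load} of the node $j$.
\end{definition}

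A node thus multiplies the weight it receives by the gain of its pattern. The next lemma is the core of the construction. Its hypothesis controls only the tails of $\mu$, so that single atoms may be far smaller than any exponential.

\begin{lemma}\label{lem:network}
Let $n\geq3$ and $K\in\N$, and let $\mu$ be a probability measure on $\N$ with masses $\mu_1\geq\mu_2\geq\cdots$ and $\rho(\mu)>1/R_n$. Then there is a network with all nodes larger than $K$ and a strictly positive flow $x$ such that every flow is a multiple of $x$ and
\begin{equation}\label{eq:loads}
\ell_jx_j<\mu_j\ \text{ for all }j\in J,\qquad\sup_{j\in J}\frac{\ell_jx_j}{\mu_j}=1.
\end{equation}
\end{lemma}

\begin{proof}
Fix a pattern with gain $R:=R_n$, and let $\ell$ be its level.

\smallskip\noindent\emph{Step 1: dividing the atoms into windows.}
We reserve the indices $4,8,16,\dots$ for Step~4. Let $i_1<i_2<\cdots$ be the other indices, and put $\nu_j:=\mu_{i_j}$ and $t(k):=\sum_{j>k}\nu_j$. Each reserved atom is at most as heavy as its predecessor, so that $t_\mu(i_k+1)\leq2t(k)$. Since $i_k/k\to1$, we get $\liminf_kt(k)^{1/k}\geq\rho(\mu)$. In Steps~2 and~3, we refer to the node $i_j$ simply as $j$.

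Choose $r$ with $1/R<r<\rho(\mu)$, define $\delta\in(0,1)$ by $R^{1-\delta}=1/r$, and set $\gamma:=\min\{\delta/(2\ell),1-r\}$. The sequence $g(k):=\gamma t(k)-r^k$ tends to zero and is strictly positive from some $k_0\geq K$ on. For $l\geq1$, let $k_l$ be the first index after $k_{l-1}$ with $g(k_l)<g(k_{l-1})$. Then $g(k_l)\leq g(k)$ for $k_{l-1}\leq k\leq k_l$, that is,
\begin{equation}\label{eq:window}
r^{k_l}+\gamma\sum_{k<j\leq k_l}\nu_j\geq r^k\quad\text{for }k_{l-1}\leq k\leq k_l.
\end{equation}
Taking $k=k_l-1$ and using $\gamma\leq1-r$, we see that $r^{k_l}\leq\nu_{k_l}$.

\smallskip\noindent\emph{Step 2: connecting the nodes of one window.}
Fix $l\geq1$. We treat the nodes $j=k_l,k_l-1,\dots,k_{l-1}+1$ in this order and keep a pool of outputs that are not yet connected. Just before $j$ is treated, the pool has total weight $W_j$, and each of its members has weight at most $\nu_j$. Initially, it consists of one provisional output of weight $W_{k_l}:=r^{k_l}$. There are two cases.
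\begin{enumerate}[label=(\alph*)]
\item If $\ell W_j\leq\nu_j$, we give $j$ the fixed pattern and connect the whole pool to $j$. Thus $x_j:=W_j$.
\item If $\ell W_j>\nu_j$, we give $j$ the elementary pattern and connect to $j$ a part of the pool with total weight $x_j\in[\nu_j/(2\ell),\nu_j]$. If $W_j\leq\nu_j$, the whole pool will do. Otherwise, we take its members in order of decreasing weight for as long as their sum stays at most $\nu_j$. This sum exceeds $\nu_j/2$.
\end{enumerate}
We then add the outputs of $j$ to the pool. The load of $j$ is at most $\nu_j$, so its outputs have weight at most $\nu_j\leq\nu_{j-1}$. We have $W_{j-1}=RW_j$ in case~(a), and $W_{j-1}=W_j+x_j$ in case~(b).

We claim that $W_k\geq r^k$ for $k_{l-1}\leq k\leq k_l$. Otherwise, let $k$ be the largest index for which this fails. For $k<j\leq k_l$, let $N_j$ be the number of nodes of type~(a) in $(k,j]$. Then
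\[
r^k>W_k\geq R^{N_j}W_j\geq R^{N_j}r^j,
\]
so that $N_j<(1-\delta)(j-k)$. Hence each interval $(k,j]$ contains at least $\delta(j-k)$ nodes of type~(b). Since $(\nu_j)$ is non-increasing, summation by parts shows that the nodes of type~(b) in $(k,k_l]$ have total $\nu$-mass at least $\delta\sum_{k<j\leq k_l}\nu_j$. The weight of the pool increases at every node, so \eqref{eq:window} yields
\[
W_k\geq r^{k_l}+\frac{\delta}{2\ell}\sum_{k<j\leq k_l}\nu_j\geq r^k,
\]
a contradiction. In particular, the final pool of the $l$-th window has total weight $V_l\geq r^{k_{l-1}}$.

\smallskip\noindent\emph{Step 3: joining the windows.}
In the $l$-th window, the node $k_l$ receives the provisional output and nothing else. Replace this output by the final pool of the $(l+1)$-th window. Multiply all values $x_j$ in the $l$-th window by $\theta_l$, where $\theta_1:=1/2$ and $\theta_{l+1}:=\theta_lr^{k_l}/V_{l+1}\leq\theta_l$. We obtain a network with a strictly positive flow $x$ in which the load of $j$ is at most $\nu_j/2$. All connections lead to smaller nodes, and the values of any flow on the first $l$ windows are determined by its value at $k_l$. Hence every flow is a multiple of $x$.

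\smallskip\noindent\emph{Step 4: almost exhausting infinitely many atoms.}
Let $0<z<\max_jx_j$. Since $x_j\to0$, the network of Step~3 has a largest node $a(z)$ with $x_{a(z)}>z$, and $a(z)\to\infty$ as $z\downarrow0$. The outputs connected to $a(z)$ come from larger nodes, so each has weight at most $\ell z$. Their total weight exceeds $z$. Therefore, some set $O(z)$ of these outputs has total weight $y(z)\in(z,(\ell+1)z]$.

For each integer $s>\ell+1$, choose a set $G_s$ of $s$ reserved indices larger than $K$. Let $j_s$ be its largest element, and put $z_s:=\mu_{j_s}/s$. By choosing these sets successively and far enough out, we ensure that they are disjoint and that the nodes $a(z_s)$ are defined and distinct.

Fix $s$, write $y:=y(z_s)$, and let $u$ be the largest integer with $uy<\mu_{j_s}$. Then $1\leq u\leq s-1$. Add $j_s$ and $u$ further elements $b_1,\dots,b_u$ of $G_s$ as nodes with the elementary pattern. Redirect the outputs in $O(z_s)$ to $b_1$. Connect the first output of $b_i$ to $b_{i+1}$ for $i<u$, and that of $b_u$ to $a(z_s)$. Connect the second outputs of $b_1,\dots,b_u$ to $j_s$.

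We do this for every $s$. For any flow of the enlarged network, the weight arriving at $b_1$ is passed on unchanged to $a(z_s)$. Restriction is therefore a bijection from the flows of the enlarged network to those of the old one. For the extension of $x$, each $b_i$ has load $y<\mu_{j_s}\leq\mu_{b_i}$, and the load $uy$ of $j_s$ satisfies
\[
\Big(1-\frac{\ell+1}{s}\Big)\mu_{j_s}\leq\mu_{j_s}-y\leq uy<\mu_{j_s}.
\]
This proves \eqref{eq:loads}.
\end{proof}

\begin{theorem}\label{thm:negative}
Let $n\geq3$, and let $\mu$ be a probability measure on a standard Borel space with $\rho(\mu)>1/R_n$. Then each of \textup{(A)--(D)} fails for $\Pi_n(\mu)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:obstruction}, it suffices to find an obstruction. We write $\Delta(\nu)$ for the image of a measure $\nu$ under the diagonal map $y\mapsto(y,\dots,y)$.

First, let $\mu$ be discrete, with atoms $1,2,\dots$ of masses $\mu_1\geq\mu_2\geq\dots>0$. Choose $K\geq1$ with $n\,t_\mu(K)<\mu_1$, and take the network and the flow $x$ from Lemma~\ref{lem:network}. For $j\in J$ and $A\in\cA_j$, define $\omega^{j,A}\in\N^n$ by
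\[
\omega^{j,A}_i:=\begin{cases}
j&\text{if }i\in A,\\
a&\text{if }i=1\notin A\text{ and }(j,A)\to a,\\
1&\text{otherwise.}
\end{cases}
\]
These points lie off the diagonal, because $A\neq\emptyset$ and $A\neq[n]$. They are distinct, because $A\not\subseteq\{1\}$, so that $j$ is the unique node occurring in the coordinates $2,\dots,n$. Put
\[
\pi:=\sum_{j\in J}\sum_{A\in\cA_j}\beta_{j,A}\,x_j\,\delta_{\omega^{j,A}}.
\]
By \eqref{eq:pattern}, the total mass of $\pi$ is at most $n\sum_j\ell_jx_j\leq n\,t_\mu(K)<\mu_1$. By \eqref{eq:pattern} and the flow equations, each marginal of $\pi$ gives mass $\ell_jx_j$ to $j\in J$. Its remaining mass lies at $1$. Thus all marginals of $\pi$ equal the same measure $m$, and $m_j<\mu_j$ for every $j\in\N$. Consequently,
\[
p:=\pi+\Delta(\mu-m)\in\Pi_n(\mu),
\]
and its support $S$ consists of the points $\omega^{j,A}$ and the whole diagonal. The perturbation $\sigma:=\Delta(m)-\pi$ satisfies $p+\sigma=\Delta(\mu)\geq0$. Its density with respect to $p$ at $(j,\dots,j)$ is $m_j/(\mu_j-m_j)$, which is unbounded by \eqref{eq:loads}.

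Let $\sigma'$ be any perturbation concentrated on $S$, and put $\xi_a:=\sum_{(j,A)\to a}\sigma'(\omega^{j,A})$ for $a\in J$. The vanishing of the $n$ marginals of $\sigma'$ at $a$ reads
\[
\xi_a\one_{\{1\}}+\sum_{A\in\cA_a}\sigma'(\omega^{a,A})\,\one_A+\sigma'(a,\dots,a)\,\one_{[n]}=0.
\]
Comparing this with \eqref{eq:pattern} and using linear independence, we get $\sigma'(\omega^{a,A})=\beta_{a,A}\xi_a$. Hence $\xi$ is a flow, and $\xi=sx$ for some $s\in\R$. The perturbation $\sigma'+s\sigma$ is then concentrated on the diagonal, so it vanishes. Lemma~\ref{lem:obstruction}(ii) now provides an obstruction.

Next, let $\mu$ be not discrete, and let $Y$ be the complement of its set of point masses. Let $\alpha$ be the probability measure on $\N$ with $\alpha_k=1/(k(k+1))$. By the isomorphism theorem \citep[Theorem~17.41]{kechris}, we may identify $Y$ with $\N\times[0,1]$ and $\mu|_Y$ with $\mu(Y)\,\alpha\otimes\Leb$. Since $\rho(\alpha)=1$, there is an obstruction $(p,p',S,\Psi)$ in $\Pi_n(\alpha)$. With $\iota(\omega,u):=((\omega_i,u))_{i\in[n]}$, put
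\[
\tilde p:=\mu(Y)\,\iota_\#(p\otimes\Leb)+\Delta(\mu|_{Y^{\rm c}}),
\]
and define $\tilde p'\ll\tilde p$ in the same way from $p'$. Both belong to $\Pi_n(\mu)$ and are concentrated on the union $\tilde S$ of $\iota(S\times[0,1])$ and the diagonal of $Y^{\rm c}$.

Every perturbation concentrated on $\tilde S$ vanishes on the diagonal of $Y^{\rm c}$. A loop on $\tilde S$ would split, according to the value of $u$, into loops on $S$. So $\tilde S$ is loop-free. If $h$ is bounded and $h\tilde p$ is a perturbation, then $h(\iota(\cdot,u))\,p$ is a perturbation for almost every $u$. Since $p$ is extreme, $h=0$ $\tilde p$-a.s., and $\tilde p$ is extreme. Finally, extend the components of $\Psi$ by $\tilde\psi_i(k,u):=\psi_i(k)$ on $Y$ and $\tilde\psi_i:=0$ on $Y^{\rm c}$. This gives an obstruction in $\Pi_n(\mu)$.
\end{proof}

Applying Theorems~\ref{thm:positive} and~\ref{thm:negative} to geometric distributions shows that $R_n\leq\kappa_n$. By Lemmas~\ref{lem:kappa} and~\ref{lem:gain}, both constants are therefore of size $n^{(1/2+o(1))n}$. We can now collect our findings.

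\begin{theorem}\label{thm:main}
For a probability measure $\mu$ on a standard Borel space, the following are equivalent.
\begin{enumerate}
\item $\liminf_{k\to\infty}t_\mu(k)^{1/k}=0$.
\item For all $n\geq2$, every extreme point of $\Pi_n(\mu)$ is $\ll$-minimal.
\item For all $n\geq2$, the extreme points of $\Pi_n(\mu)$ are exactly the couplings concentrated on a uniqueness set.
\item For all $n\geq2$, the extreme points of $\Pi_n(\mu)$ are exactly the couplings with the blow-up property.
\item For all $n\geq2$, every element of $\Pi_n(\mu)$ concentrated on a measurable loop-free set is extreme.
\item For all $n\geq2$, cyclical monotonicity implies optimality in $\Pi_n(\mu)$, in the sense of \textup{(C)}.
\item For all $n\geq2$, every additive function has the same integral under all elements of $\Pi_n(\mu)$ for which it is integrable.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\ll$-minimal couplings are extreme, (ii), (iii), and (iv) are equivalent by Theorem~\ref{thm:uniqueness}. If (i) holds, then Lemma~\ref{lem:kappa} gives \eqref{eq:light} for every $n$, and Theorem~\ref{thm:positive} yields (ii) and (v)--(vii). If (i) fails, then $\rho(\mu)>1/R_n$ for large $n$ by Lemma~\ref{lem:gain}, and Theorem~\ref{thm:negative} refutes each of (ii) and (v)--(vii).
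\end{proof}

\section{Examples and applications}\label{sec:applications}

We complete the picture for two marginals, evaluate the tail conditions in examples, and draw two further consequences of Proposition~\ref{prop:carrier}.

\subsection{Two marginals}

Since $\kappa_2=1$, Theorem~\ref{thm:positive} covers all pairs of discrete marginals, in line with \citet{letac}. Adding Dirac marginals to such a pair shows that \eqref{eq:light} is not necessary for $n\geq3$. The general case of two marginals follows from classical arguments. As in \citet{losert}, the counterexample comes from a measure-preserving transformation.

\begin{proposition}
Every extreme point of $\Pi(p_1,p_2)$ is $\ll$-minimal if and only if $p_1$ or $p_2$ is discrete.
\end{proposition}

\begin{proof}
Let $p_2$ be discrete and $p$ be extreme, and write $p(\d x,\{y\})=g_y(x)\,p_1(\d x)$. Let $Y$ be the complement of the set of point masses of $p_1$. For $y\neq y'$, put $g:=\one_Y\min\{g_y,g_{y'}\}$. Since $gp_1$ is atomless, there is a measurable $h$ with values $\pm1$ and $\int hg\,\d p_1=0$. The perturbation $(hgp_1)\otimes(\delta_y-\delta_{y'})$ has a bounded density with respect to $p$, so $g=0$ $p_1$-a.s. Hence $p$ is concentrated on a graph over $Y$, and every coupling $p'\ll p$ agrees with $p$ on $Y\times\Omega_2$. The remaining parts of $p$ and $p'$ have the same discrete marginals. They are concentrated on the set of point masses of $p$, which is loop-free. After normalization, Theorem~\ref{thm:positive} shows that they agree as well.

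For the converse, let $T$ be an irrational rotation of $[0,1)$, and consider
\[
\pi:=\Delta(x\,\d x)+({\rm id},T)_\#\Leb\quad\text{and}\quad\pi':=\Delta\big((1+x)\,\d x\big).
\]
These measures have the same atomless marginals, and $\pi'\ll\pi$. A perturbation that is absolutely continuous with respect to $\pi$ has the form $\Delta(g\Leb)-({\rm id},T)_\#(g\Leb)$ with $g=g\circ T$ a.e. By ergodicity, $g$ is constant, so its density $g/x$ on the diagonal is bounded only if $g=0$. Thus $\pi$ is extreme among the measures with its marginals.

If neither marginal is discrete, choose sets $Y_i\subseteq\Omega_i$ without point masses such that $0<p_1(Y_1)=p_2(Y_2)<1$. Transfer a multiple of $\pi$ to a coupling of the restrictions $p_i|_{Y_i}$ by the isomorphism theorem. Add an extreme coupling of the restrictions to the complements, for instance the comonotone coupling after Borel embeddings into $\R$. The sum is extreme and not $\ll$-minimal.
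\end{proof}

\subsection{Poisson and geometric marginals}

A Poisson law $\mu$ with mean $a$ satisfies $t_\mu(k)\leq a^k/k!$. Hence (A)--(D) hold for finitely many Poisson marginals with arbitrary means. A geometric law with ratio $\theta$ has $t_\mu(k)=\theta^k$. For three copies of it, all four properties hold if $\theta<1/4$, and all four fail if $\theta>1/2$. For small exponential rates, we can locate the number of marginals at which the failure begins.

\begin{corollary}
Fix one of the properties \textup{(A)--(D)}. For $\rho(\mu)>0$, let $n^*(\mu)$ be the least $n\geq2$ for which it fails in $\Pi_n(\mu)$. Then, uniformly in $\mu$ as $\rho(\mu)\downarrow0$,
\[
n^*(\mu)=(2+o(1))\,\frac{\log(1/\rho(\mu))}{\log\log(1/\rho(\mu))}.
\]
\end{corollary}

\begin{proof}
Put $L:=\log(1/\rho(\mu))$. By Lemma~\ref{lem:kappa} and Theorem~\ref{thm:positive}, the property holds whenever $\frac12n\log n<L$. By Theorem~\ref{thm:negative}, it fails whenever $n\geq3$ and $\log R_n>L$. Since $\log R_n\geq(\frac12-o(1))\,n\log n$, the assertion follows.
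\end{proof}

\begin{remark}
On finite spaces, \citet[Theorem~3.1]{bns} also identify the extreme points with the strict local maximizers of a divergence on the whole feasible set. Unlike the blow-up property, this description does not extend to any discrete $\mu$ with infinite support. Indeed, split the atoms of $\mu$ into pairs, and on each pair choose one of the two extreme couplings of the restriction of $\mu$ with itself. This produces uncountably many extreme points of $\Pi_2(\mu)$. However, $\Pi_2(\mu)$ is separable in total variation, and a function on a separable metric space has at most countably many strict local maximizers.
\end{remark}

\subsection{Dominated couplings and martingale measures}

Taking $h=0$ in Proposition~\ref{prop:carrier} gives an existence criterion for couplings dominated by an arbitrary reference measure, which may be singular to the product of the marginals.

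\begin{corollary}
For $q\in\cP$, there is a coupling $p\in\Pi(p_1,\dots,p_n)$ with $p\ll q$ if and only if every measurable set of full $q$-measure carries a coupling.
\end{corollary}

Finally, let $\Omega$ be the space of continuous paths $[0,\infty)\to\R$ starting at zero, with its Borel $\sigma$-algebra and coordinate process $X$. Let $\cM$ be the set of laws under which $X$ is a local martingale. With $T_k:=\inf\{t\mid|X_t|\geq k\}$, this set is defined by the bounded constraints
\[
\int\one_A\,(X_{t\wedge T_k}-X_{s\wedge T_k})\,\d p=0,\qquad s<t,\quad k\in\N,\quad A\in\sigma(X_u\mid u\leq s).
\]
A law $p\in\cM$ is extreme if and only if every local martingale in the augmented natural filtration is a constant plus a stochastic integral with respect to $X$, see \citet{jacodyor} and \citet[Theorem~V.4.7]{revuzyor}. In financial terms, the model $p$ is complete. By L\'evy's theorem, Wiener measure is the only element of $\cM$ concentrated on the paths with quadratic variation $t$. Every such complete model admits a description of this kind.

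\begin{corollary}
The law of a continuous local martingale starting at zero is extreme in $\cM$ if and only if it is the only element of $\cM$ concentrated on some Borel set of paths.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:uniqueness}, it suffices to recall why an extreme $p\in\cM$ is $\ll$-minimal. Let $p'\in\cM_p$ have the density process $Z=1+\int H\,\d X$. Each $X_{\cdot\wedge T_k}$ is a bounded $p'$-martingale, so $ZX_{\cdot\wedge T_k}$ is a $p$-martingale. Hence $\int H\,\d\langle X\rangle=\langle Z,X\rangle=0$. It follows that $\langle Z\rangle=0$, so that $Z=1$ and $p'=p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahmad et~al.(2011)]{ahmad}
Ahmad, N., H.~K. Kim, and R.~J. McCann (2011). Optimal transportation, topology and uniqueness. \emph{Bull. Math. Sci.}~1, 13--32.

\bibitem[Alon and V\~u(1997)]{alonvu}
Alon, N. and V.~H. V\~u (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser.~A}~79, 133--160.

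\bibitem[Bauch et~al.(2026)]{bns}
Bauch, G., M.~Nendel, and A.~Sgarabottolo (2026). Extreme points of sets of probability measures and $\phi$-divergences. arXiv:2608.13358.

\bibitem[Beiglb\"ock et~al.(2009)]{bgms}
Beiglb\"ock, M., M.~Goldstern, G.~Maresch, and W.~Schachermayer (2009). Optimal and better transport plans. \emph{J. Funct. Anal.}~256, 1907--1927.

\bibitem[Bene\v{s} and \v{S}t\v{e}p\'an(1987)]{benes}
Bene\v{s}, V. and J.~\v{S}t\v{e}p\'an (1987). The support of extremal probability measures with given marginals. In \emph{Mathematical Statistics and Probability Theory}, Vol.~A, 33--41. Reidel.

\bibitem[Delbaen and Schachermayer(1994)]{delbaen}
Delbaen, F. and W.~Schachermayer (1994). A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.}~300, 463--520.

\bibitem[Denny(1980)]{denny}
Denny, J.~L. (1980). The support of discrete extremal measures with given marginals. \emph{Michigan Math. J.}~27, 59--64.

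\bibitem[Douglas(1964)]{douglas}
Douglas, R.~G. (1964). On extremal measures and subspace density. \emph{Michigan Math. J.}~11, 243--246.

\bibitem[Ekbatani et~al.(2022)]{ekbatani}
Ekbatani, F., B.~Natura, and L.~A. V\'egh (2022). Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}, 64--114. Cambridge University Press.

\bibitem[Griessler(2018)]{griessler}
Griessler, C. (2018). $c$-cyclical monotonicity as a sufficient criterion for optimality in the multimarginal Monge--Kantorovich problem. \emph{Proc. Amer. Math. Soc.}~146, 4735--4740.

\bibitem[Hestir and Williams(1995)]{hestir}
Hestir, K. and S.~C. Williams (1995). Supports of doubly stochastic measures. \emph{Bernoulli}~1, 217--243.

\bibitem[Jacod and Yor(1977)]{jacodyor}
Jacod, J. and M.~Yor (1977). \'Etude des solutions extr\'emales et repr\'esentation int\'egrale des solutions pour certains probl\`emes de martingales. \emph{Z. Wahrsch. Verw. Gebiete}~38, 83--125.

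\bibitem[Kechris(1995)]{kechris}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Letac(1966)]{letac}
Letac, G. (1966). Repr\'esentation des mesures de probabilit\'e sur le produit de deux espaces d\'enombrables, de marges donn\'ees. \emph{Illinois J. Math.}~10, 497--507.

\bibitem[Lindenstrauss(1965)]{lindenstrauss}
Lindenstrauss, J. (1965). A remark on extreme doubly stochastic measures. \emph{Amer. Math. Monthly}~72, 379--382.

\bibitem[Losert(1982)]{losert}
Losert, V. (1982). Counter-examples to some conjectures about doubly stochastic measures. \emph{Pacific J. Math.}~99, 387--397.

\bibitem[Petrache(2020)]{petrache}
Petrache, M. (2020). Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows. \emph{ESAIM Control Optim. Calc. Var.}~26.

\bibitem[Puccetti et~al.(2019)]{puccetti}
Puccetti, G., P.~Rigo, B.~Wang, and R.~Wang (2019). Centers of probability measures without the mean. \emph{J. Theoret. Probab.}~32, 1482--1501.

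\bibitem[Revuz and Yor(1999)]{revuzyor}
Revuz, D. and M.~Yor (1999). \emph{Continuous Martingales and Brownian Motion} (3rd ed.). Springer.

\bibitem[Rockafellar(1969)]{rockafellar}
Rockafellar, R.~T. (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, 104--127. University of North Carolina Press.

\bibitem[Schaefer(1971)]{schaefer}
Schaefer, H.~H. (1971). \emph{Topological Vector Spaces}. Springer.

\bibitem[Shapley(1967)]{shapley}
Shapley, L.~S. (1967). On balanced sets and cores. \emph{Naval Res. Logist. Quart.}~14, 453--460.

\bibitem[Simons(1977)]{simons}
Simons, G. (1977). An unexpected expectation. \emph{Ann. Probab.}~5, 157--158.

\end{thebibliography}

\end{document}
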